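\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\MI}{\mathrm I}
\newcommand{\En}{\mathrm H}

\title{On the size of tractable search spaces\\ in graph-based semantic parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAP inference in the graph-based semantic parser of \citet{petit} is NP-hard, whereas chart parsers are exact but exclude most parses. We ask how many parses an exact parser can keep. Fix a recursive grammar in which every predicate shares its signature with another one, and consider search spaces that are chosen before the weights and do not distinguish such predicates. On $n$ words, a dynamic program searches $\Omega(k)^n$ parses in time $2^k n^{O(1)}$. We prove that an exact solver for \emph{any} such search space with $k^n$ parses decides, with polynomial advice and overhead, 3-SAT on $k/\log^{O(1)}n$ clauses. Under the non-uniform exponential time hypothesis, the best worst-case time for $n^{\beta n}$ parses is therefore $2^{n^{\beta\pm o(1)}}$, for every $0<\beta<1$. Unconditionally, such a search space has a polynomial-size linear program only if it contains at most $(\log n)^{O(n)}$ parses. The assumption on predicates is necessary: without it, an assignment algorithm searches about $(n/2)!$ parses.
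\end{abstract}

\section{Introduction}

A semantic parser maps a sentence to a program. In the graph-based model of \citet{petit}, it tags words with predicates and entities and, at the same time, links each predicate to its arguments. Petit and Corro observe that the chart parser of \citet{herzig} misses structures found in treebanks. They allow every well-typed dependency structure instead, and prove that MAP inference then becomes NP-hard.

This leaves room for a better compromise. A fixed grammar can have $n^{n-o(n)}$ parses on $n$ words, of which only $2^{O(n)}$ are projective. Polynomial-time algorithms are not confined to the low end of this range: the spanning arborescence algorithm optimizes over $n^{n-1}$ trees, and the Kuhn--Munkres algorithm over $n!$ assignments. One may hope that some restriction of the model keeps $n^{\Omega(n)}$ parses and can be searched by an algorithm of this kind. NP-hardness of the full search space does not exclude it.

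We show that joint tagging does exclude it, under a standard complexity assumption, as soon as each predicate has one alternative with the same signature. Then every large search space that leaves this choice open is hard, however it is defined. For a fixed grammar with this property, we establish the following:
\begin{itemize}
\item An exact solver for $k^n$ parses yields a circuit for 3-SAT on $k/\log^{O(1)}n$ clauses (Theorem~\ref{th:time}).
\item A blockwise dynamic program matches this bound up to the polylogarithmic factor, if the grammar is recursive (Theorem~\ref{th:upper}).
\item Without any complexity assumption, an exact linear program for $k^n$ parses needs $2^{(k/\log^{O(1)}n)^{1/10}}$ inequalities (Theorem~\ref{th:lp}).
\end{itemize}

The difficulty is that we know nothing about the dependency trees of the search space except their number. They could form an error-correcting code, or avoid any gadget chosen in advance. We therefore let the search space guide the choice of the gadget. We find a subfamily in which independently sampled fragments of parses mostly fit into one parse, and we lay out an independent set instance along random walks on these fragments. The layout does not depend on the unknown solution, yet the fragments that the solution needs can be hidden in an independent sample.

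\section{Search spaces for graph-based semantic parsing}

\textbf{Notations and definitions.}
Logarithms are natural unless a base is shown. We write $\En$ for entropy, $\MI$ for mutual information, and $\alpha(G)$ for the size of a largest independent set of a graph $G$. Two distributions are \emph{$\epsilon$-close} if their total variation distance is at most $\epsilon$. The grammar is fixed, constants may depend on it, and the number $n$ of words is assumed to be large enough.

\subsection{Grammars, parses and search spaces}

A grammar has a finite set $E$ of tags. The \emph{signature} of a tag consists of its type and of the number of arguments of each type that it requires. Tags without arguments are entities, and the others are predicates. Let $D$ be the largest number of arguments of a tag. A grammar is \emph{recursive} if it has infinitely many well-formed abstract syntax trees (ASTs). Two distinct predicates with the same signature are \emph{twins}, and a grammar is \emph{twinned} if every predicate has a twin. For example, one entity and two unary predicates over a single type form a recursive twinned grammar.

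A \emph{parse} assigns tags to some of the words and links these words into an arborescence in which every tag receives the arguments it requires. As in \citet{petit}, a parse has an indicator vector $\langle\bm x,\bm y\rangle$, where $\bm x$ is indexed by word--tag pairs and $\bm y$ by arcs between such pairs. Its score is $\bm\mu^\top\bm x+\bm\phi^\top\bm y$.

A \emph{search space} is a set $\cS$ of parses. It may depend on the sentence but not on the weights, and it need not have a short description. It is \emph{structural} if it is closed under replacing an occurrence of a predicate by a twin. Any restriction on the unlabeled dependency tree, such as projectivity or a bound on the gap degree, gives a structural search space.

MAP inference on $\cS$ computes the largest score of a parse of $\cS$. A \emph{linear program for $\cS$} is a polyhedron that maps affinely onto the convex hull of the indicator vectors of $\cS$. Its size is its number of inequalities.

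\subsection{Size and complexity}

We first record what dynamic programming over subsets \citep{held} achieves when words are permuted within blocks of size $k$.

\begin{theorem}\label{th:upper}
For every recursive grammar there is a constant $C$ such that, for all integers $1\le k\le n$, some structural search space has at least $(k/C)^n$ parses, MAP inference in time $2^kn^{O(1)}$, and a linear program of size $2^kn^{O(1)}$.
\end{theorem}

Our main result is a converse that holds for all algorithms.

\begin{theorem}\label{th:time}
For every twinned grammar there is a constant $C$ with the following property. Let $\cS$ be a structural search space with at least $k^n$ parses, where $k\ge\log^Cn$. Suppose that a Boolean circuit of size $T$ performs MAP inference on $\cS$ for all integer weights in $[-n,n]$. Then a circuit of size $Tn^C$ decides 3-SAT on formulas with at most $k/\log^Cn$ clauses.
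\end{theorem}

For linear programs we obtain an unconditional bound with a weaker exponent.

\begin{theorem}\label{th:lp}
For every twinned grammar there is a constant $C$ such that, if $k\ge\log^Cn$, every linear program for a structural search space with at least $k^n$ parses has size at least $2^{(k/\log^Cn)^{1/10}}$.
\end{theorem}

The \emph{non-uniform exponential time hypothesis} (ETH) states that 3-SAT on $m$ clauses has no circuits of size $2^{o(m)}$; see \citet{ipz} for the uniform version.

\begin{corollary}\label{cor}
For every twinned grammar there is a constant $C'$ such that the following holds for every sequence of structural search spaces $\cS_n$ on $n$ words.
\begin{enumerate}
\item If $|\cS_n|\ge n^{\beta n}$ for all large $n$ and $0<\beta'<\beta$, then MAP inference is impossible in time $2^{n^{\beta'}}$ under non-uniform ETH.
\item If $|\cS_n|\ge(\log n)^{C'n}$ for all large $n$, then MAP inference is impossible in polynomial time under non-uniform ETH.
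\item If $\cS_n$ has linear programs of polynomial size, then $|\cS_n|<(\log n)^{C'n}$ for all large $n$.
\end{enumerate}
\end{corollary}

For recursive grammars, Theorem~\ref{th:upper} shows that the exponent $\beta<1$ in the first item is optimal, and that the other two items are optimal up to the value of $C'$. All proofs are given in Appendix~\ref{app}.

\subsection{Role of the assumptions}

\textbf{Twins.}
Take one entity and one unary predicate over a single type, so that parses are paths. For odd $n$, fix the words at the odd positions of a spanning path and distribute the other words freely over the even positions. One assignment problem searches these $((n-1)/2)!$ parses. This is the neighborhood of \citet{sarvanov}. By Corollary~\ref{cor}, a second unary predicate makes the same set of trees intractable under non-uniform ETH.

If only some predicates have twins, Theorems~\ref{th:time} and~\ref{th:lp} still hold, with the same proofs, provided that we count only the parses whose predicates all have twins.

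\textbf{Fixed arity.}
Suppose that arities may grow with $n$. Give a fixed root word $(n-1)/2$ fixed unary dependents, each of which takes one of the remaining words as its argument. Once the tag of the root is chosen, inference is an assignment problem, even if all predicates have twins.

\section{From a search space to a random walk}\label{sec:walk}

In this section and the next, the grammar is twinned and $\cS$ is a structural search space with at least $k^n$ parses. We put $K=k/(4(|E|+1))$ and assume $K\ge15$.

\subsection{Freezing frequent arcs}

Keep only the parses with the most common choice of tagging and root word. There are at least $(4K)^n/n\ge(2K)^n$ of them. We call their tags the \emph{base tags}. Give each tagged word one \emph{socket} per argument and, unless it is the root, one \emph{plug}. A parse is then determined by the perfect matching $M$ that pairs the $i$-th socket of each word with the plug of its $i$-th dependent from the left.

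For a set $A$ of socket--plug pairs, let $F_A$ be the set of remaining parses that contain $A$. Choose $A$ to maximize $|F_A|K^{|A|}$ and put $F=F_A$. Sockets and plugs not covered by $A$ are \emph{ends}. Let $N$ be the number of uncovered plugs, which is also the number of uncovered sockets. Maximality gives
\begin{equation}\label{eq:spread}
|F|\ge2^nK^N,\qquad \Pr_{M\in F}[A'\subseteq M]\le K^{-|A'|}\quad\text{for every set $A'$ of pairs of ends.}
\end{equation}
In particular $N\ge1$. An end has at most $N$ possible partners, so $K\le N\le n$.

\subsection{Corners and triples}

The frozen pairs $A$ split the tagged words into $N+1$ rooted \emph{components}. List the ends of each component: first the plug of its top word, if there is one, then its uncovered sockets in the order in which a depth-first traversal meets them. A \emph{corner} is a pair $c=(h,h')$ of consecutive ends in one of these lists. Every uncovered socket, except the first one of the root component, is the second member of exactly one corner. Every end belongs to at most two corners.

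Corners and ends are called \emph{points}. There are at most $3N$ of them. An end has one \emph{word}, the one it is attached to. The \emph{words} of a corner $(h,h')$ are those on the frozen path between the words of $h$ and $h'$, and they all carry predicates. The traversal stays at a word during at most $D+1$ periods, separated by the sockets of that word. Hence a word belongs to at most $D+1$ corners, and to at most $2D+2$ points.

The \emph{triple} of a parse $M\in F$ at the corner $c=(h,h')$ is
\[
a_c=(c,M(h),M(h')),
\]
where $M(h)$ is the partner of $h$. It consists of three distinct points. It records two distinct pairs of $M$, since matching $h$ with $h'$ would create a cycle. Triples are useful because tags can carry one bit along the frozen path, which lets the weights couple the two recorded arcs.

\begin{lemma}\label{lem:regular}
Let $\theta=30/K$ and $\lambda=1/(800\log^2n)$. There is a non-empty $F'\subseteq F$ with the following properties, where $M$ is uniform in $F'$ and the \emph{mass} $w_a$ of a triple $a$ is the probability that it is a triple of $M$.
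\begin{enumerate}
\item For every function $Z$ of $M$, we have $\sum_c\MI(a_c;Z)\le\En(Z)/\lambda$.
\item There is a set of triples, called \emph{light}, of total mass at least $N/(2\log n)$, such that the light triples containing any two given points have mass at most $\theta$, and those containing any three given points have mass at most $\theta^2$.
\end{enumerate}
\end{lemma}

\subsection{Mixing and sampling}

Let $\Lambda$ be a non-empty set of triples of positive mass and let $U$ be the set of their points. Write $W$ for the mass of $\Lambda$ and $d(q)$ for the mass of its triples that contain $q\in U$. We have $d(q)\le1$ for corners and $d(q)\le2$ for ends. Put
\[
\xi(a)=w_a/W,\qquad \pi(q)=d(q)/(3W).
\]
A \emph{step} from $q$ chooses a triple $a\in\Lambda$ containing $q$ with probability $w_a/d(q)$, then moves to one of its two other points uniformly. The transition matrix $P$ of this walk is reversible with respect to $\pi$.

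\begin{lemma}\label{lem:mix}
Let $\gamma=1/(20\log^2n)$ and $\ell=\lceil8\gamma^{-2}\log(3n^4/\gamma)\rceil$. We can choose $\Lambda$ among the light triples so that $d(q)\ge\gamma$ for all $q\in U$ and
\begin{equation}\label{eq:mix}
|P^j(q,q')/\pi(q')-1|\le n^{-3}\qquad\text{for all $q,q'\in U$ and $j\ge\ell$.}
\end{equation}
\end{lemma}

We fix such a set $\Lambda$. The next lemma says that, in an independent sample of size well below $W$, most triples belong to a common parse.

\begin{lemma}\label{lem:sample}
Let $t\ge1$ and $t'=\lceil2t/\gamma\rceil$. A sequence of $t$ independent triples of law $\xi$ can be coupled with a random parse $M\in F'$ so that the expected number of its entries that are not triples of $M$ is at most
\[
t'\sqrt{t'\log n/(\lambda W)}+2.
\]
\end{lemma}

\section{Problem reduction}\label{sec:reduction}

\subsection{Frames and placements}

Let $G$ be a simple graph with all degrees between $1$ and $3$, and let $L=2\ell^2=O(\log^{10}n)$. The \emph{frame} of $G$ is made of \emph{cells}, each of which has three \emph{pins}. Each vertex gives one cell, called a \emph{hub}. Each edge gives a \emph{chain} of $L$ cells between the two corresponding hubs. Consecutive cells along hub, chain and hub share one pin, and no other pins are shared. Every pin belongs to one or two cells. Let $r$ be the number of cells.

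A \emph{pattern} is a set of cells no two of which share a pin. For each independent set $Y$ of $G$, fix a pattern $J_Y$ made of the hubs of $Y$ and of $L/2$ alternate cells of each chain. It exists because $L$ is even \citep[cf.][]{poljak}.

A \emph{placement} assigns a point to each pin and a triple of $\Lambda$ to each cell, so that the pins of a cell receive the three points of its triple. Two distinct pins \emph{clash} if their points have a word in common. A cell is \emph{discarded} if one of its pins clashes with any other pin, and \emph{kept} otherwise. Let $\Delta$ be the number of discarded cells. The \emph{defect} $\operatorname{def}(J)$ of a pattern is the minimum, over $M\in F$, of the number of cells of $J$ whose triple is not a triple of $M$.

\subsection{Weights}

Every placement gives an instance of MAP inference. Tags prevent two cells that share a pin from both being rewarded.

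\begin{lemma}\label{lem:weights}
From a placement, the base tags and $A$, one can compute in polynomial time integer weights in $[-5r,5r]$, an integer $\Omega$, and one linear function of $\langle\bm x,\bm y\rangle$ for each hub, such that:
\begin{enumerate}
\item Every parse has score at most $\Omega+\alpha(G)$. In case of equality, the values of the hub functions form the indicator vector of a maximum independent set of $G$.
\item For every independent set $Y$, some parse of $\cS$ has score at least $\Omega+|Y|-2\Delta-2\operatorname{def}(J_Y)$.
\end{enumerate}
\end{lemma}

\subsection{Random placements}

On a connected acyclic part of the frame, the \emph{free law} is defined as follows. Give one cell a triple of law $\xi$, with its points in uniformly random order, and extend the placement to each further cell by a step from the shared pin. A placement then has probability
\begin{equation}\label{eq:free}
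\prod_{\text{cells}}\frac{w_a}{6W}\ \Big/\prod_{\text{shared pins}}\pi(q),
\end{equation}
where $a$ is the triple of the cell and $q$ is the point of the pin. In particular, the law does not depend on the starting cell.

The whole frame has cycles, so we place it in two stages. First, the hubs receive independent, randomly ordered triples of law $\xi$. Then each chain independently follows $L$ steps from the point of its first pin, conditioned on arriving at the point of its last pin. Let $\nu$ be the resulting law. It does not depend on any pattern.

\begin{lemma}\label{lem:main}
There is a constant $C_0$ such that, if $0<\eta\le1$ and $r\le\eta^4K/\log^{C_0}n$, then $\Ex_\nu[\Delta]\le\eta r$, and $\Ex_\nu[\operatorname{def}(J)]\le\eta r$ for every pattern $J$.
\end{lemma}

For Theorem~\ref{th:time}, we take $1/\eta$ polylogarithmic and absorb the errors in the gap provided by the PCP theorem. The graph $G$ can then have almost $k$ vertices. For Theorem~\ref{th:lp}, we take $\eta$ below $1/r$, so that most patterns are realized exactly.

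\section{Related work}

\textbf{Search spaces in parsing.}
Without tags, arc-factored parsing is tractable over all arborescences \citep{mcdonald05}. It becomes NP-hard with arity constraints or larger factors \citep{mcdonald07} and with joint tagging \citep{corro17,groschwitz,petit}. The usual remedy is a chart parser for projective or mildly non-projective trees \citep{eisner,gomez,pitler}. These results concern specific search spaces. We know of no earlier lower bound for this model that depends only on the number of parses.

\textbf{Hardness from size.}
\citet{deineko} study how large a set of tours or permutations can be while remaining searchable in polynomial time. The closest bound to ours is that of \citet{gutin}: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no such neighborhood for the asymmetric traveling salesman problem has $\Omega((n-j)!)$ tours for a fixed $j$. In the model with twins, our bound applies down to $(\log n)^{O(n)}$ structures. It has no consequence for the traveling salesman problem, which has no tags. \citet{buchfuhrer} use VC-dimension to prove hardness of optimization over large sets of allocations in auctions. The construction behind Theorem~\ref{th:upper} is standard and close to that of \citet{balas}.

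\textbf{Techniques.}
The freezing step is the passage to a spread family used by \citet{alweiss}. The first part of Lemma~\ref{lem:regular} is a variant of decorrelation by conditioning \citep{raghavendra}. Lemma~\ref{lem:mix} is an expander decomposition \citep{kannan}, and Lemma~\ref{lem:sample} uses the sequential coupling of \citet{marton}. The proof of Lemma~\ref{lem:main} uses the familiar second-moment comparison between a planted and an independent sample. The graph in the proof of Theorem~\ref{th:lp} follows \citet{fiorini}.

\section{Conclusion}

For a fixed recursive twinned grammar, and under non-uniform ETH, permuting words within blocks gives the optimal exponent in the trade-off between the size of a structural search space and the cost of exact inference. Matching and arborescence algorithms cannot improve this exponent.

The results are asymptotic and concern worst-case weights. They do not apply to pruning that depends on the weights, and a small search space may still cover a given treebank well. Two gaps remain: the polylogarithmic factor in Theorem~\ref{th:time}, and the exponent $1/10$ in Theorem~\ref{th:lp}, which we have not tried to optimize.

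\appendix
\section{Proofs}\label{app}

\subsection{The dynamic program}

\begin{proof}[Proof: Theorem~\ref{th:upper}]
A recursive grammar has arbitrarily deep ASTs, so some AST has two nodes of the same type on one branch. Repeating the part between them gives an AST with $n'=n-O(1)$ nodes, $n'\le n$. Number its nodes copy by copy. Every arc then joins nodes whose numbers differ by at most a constant $b$.

Cut $\{1,\dots,n'\}$ into consecutive blocks of size $k$, the last one possibly shorter. Allow every bijective anchoring that sends node $i$ to a word in the block of $i$, and every replacement of predicates by twins. This search space is structural. Since $j!\ge k^je^{-k}$ for all $j$, there are at least $k^{n'}e^{-n'-k}$ anchorings. A parse with the original tags arises from at most $(D!)^n$ of them, which gives $(k/C)^n$ parses.

Process the nodes in order. Remember the current node, the set of words already used in its block, and the words and tags of the last $b$ nodes. Inference is a longest path problem in an acyclic graph with $2^kn^{O(1)}$ states and transitions. The unit flow polytope of this graph is the required linear program.
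\end{proof}

\subsection{The random walk}

\begin{proof}[Proof: Lemma~\ref{lem:regular}]
For a non-empty subfamily of $F$, let $\Phi=\sum_c\En(a_c)$ under the uniform distribution on it. Then $0\le\Phi\le2N\log n$. Choose $F'$ to maximize $\log|F'|-\lambda\Phi(F')$, and put $\delta=1/(400\log n)$. Comparing with $F$ and using (\ref{eq:spread}) gives
\begin{equation}\label{eq:large}
|F'|\ge e^{-\delta N}|F|\ge K^N.
\end{equation}
Each fibre $F'_z$ of a function $Z$ satisfies $\lambda(\Phi(F')-\Phi(F'_z))\le\log(|F'|/|F'_z|)$. Averaging over $z$ proves the first item.

Call a triple $(c,p,q)$ light if it meets three conditions:
\begin{enumerate}
\item[(a)] the triples containing both $p$ and $q$ have mass at most $\theta$;
\item[(b)] each of its two pairs belongs to $M$ with probability at most $\theta/2$;
\item[(c)] its own mass is at most $\theta^2/2$.
\end{enumerate}
An end can occupy two positions in a triple at a given corner. The required bounds for two and three points follow. It remains to bound the total mass from below.

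\emph{Condition (a).} Let $w_0$ be the mass of the triples that satisfy (a). Reveal $M$ component by component, from the root downwards, taking the sockets of each component in their listed order. The first socket costs at most $\log N$. Every later socket $h'$ ends a corner $(h,h')$ for which $p=M(h)$ is already known. Reveal first whether the triple at this corner satisfies (a), then $M(h')$. The triples containing $p$ have mass at most $2$, so at most $2/\theta=K/15$ values of $M(h')$ violate (a). Hence
\[
N\log K\le\En(M)\le\log N+N\log(2K/15)+w_0\log N.
\]
As $\log(15/2)>2$ and $\log N\le N$, we get $w_0\ge N/\log n$.

\emph{Conditions (b) and (c).} Let $\mathcal H_1$ be the set of pairs of ends with probability above $\theta/2$, and let $\mathcal H_2$ be the set of triples with mass above $\theta^2/2$. Let $y_j(M)$ count the members of $\mathcal H_j$ that occur in $M$, and put $m_j=\Ex_{F'}[y_j]$. For $j=1,2$, the definitions give $|\mathcal H_j|K^{-j}\le m_j/15$.

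A pair of $M$ is recorded by at most four triples of $M$. So a triple of $M$ shares a pair with at most six others, and $M$ contains at least $y_j/7$ members of $\mathcal H_j$ that have no pair in common. Thus $M$ contains at least $2^{y_j/7}$ subcollections of $\mathcal H_j$ with this disjointness property. By (\ref{eq:spread}), the expected number of such subcollections under $F$ is at most $(1+K^{-j})^{|\mathcal H_j|}\le e^{m_j/15}$. Under $F'$ it is larger by a factor of at most $e^{\delta N}$, by (\ref{eq:large}). Jensen's inequality gives
\[
m_j(\log2)/7\le\delta N+m_j/15,
\]
so $m_j\le31\delta N$. The triples violating (b) or (c) therefore have mass at most $4m_1+m_2\le155\delta N<N/(2\log n)$.
\end{proof}

\begin{proof}[Proof: Lemma~\ref{lem:mix}]
Start with the set of all points and with all light triples of positive mass. Suppose that a current set can be split into non-empty parts $V,V'$ such that the remaining triples meeting both have mass below $\gamma\min(|V|,|V'|)$. Then split it and delete these triples. A point lies in the smaller part at most $\log_2(3N)$ times, so the deleted mass is at most $3\gamma N\log_2(3N)<N/(2\log n)$. Some final set $U$ therefore contains a remaining triple. Let $\Lambda$ consist of the remaining triples in $U$. Taking $V=\{q\}$ shows that $d(q)\ge\gamma$.

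A triple $a$ that meets both sides of a partition of $U$ contributes $w_a/(3W)$ to the stationary flow from one side to the other. Since $\pi(q)\le2/(3W)$, the conductance of $P$ is at least $\gamma/2$. A reversible chain of conductance $\varphi$ has second eigenvalue at most $1-\varphi^2/2$ \citep{sinclair}, which here is at most $1-\gamma^2/8$. All eigenvalues are at least $-1/2$, because
\[
\langle f,Pf\rangle_\pi=\sum_{a\in\Lambda}\frac{w_a}{6W}\Big[\Big(\sum_{q\in a}f(q)\Big)^2-\sum_{q\in a}f(q)^2\Big]\ge-\tfrac12\langle f,f\rangle_\pi.
\]
The left side of (\ref{eq:mix}) is thus at most $e^{-j\gamma^2/8}/\min_q\pi(q)$, and $\min_q\pi(q)\ge\gamma/(3n)$.
\end{proof}

\begin{proof}[Proof: Lemma~\ref{lem:sample}]
Let $\mathcal C$ be the set of corners in $U$. Each triple has one corner, so $W\le|\mathcal C|\le W/\gamma$. Draw $M$ uniformly from $F'$ and draw $c_1,\dots,c_{t'}$ uniformly from $\mathcal C$, all independently. Let $u_j$ be the triple of $M$ at $c_j$. All $u_j$ have the same law $\omega$, and $\omega(a)=w_a/|\mathcal C|$ for $a\in\Lambda$.

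The corner $c_j$ is independent of $u_{<j}$, and $c_{<j}$ is independent of $u_j$. For fixed $c_{<j}$, the sequence $u_{<j}$ is a function of $M$ with entropy at most $2t'\log n$. By Lemma~\ref{lem:regular},
\[
\MI(u_j;u_{<j})=\MI(u_j;u_{<j}\mid c_{\le j})\le\frac{2t'\log n}{\lambda W}.
\]
Generate $u'_j$ from $u_{\le j}$, with fresh randomness, by a maximal coupling between $\omega$ and the law of $u_j$ given $u_{<j}$. Given $(u_{<j},u'_{<j})$, the triple $u'_j$ has law $\omega$, so the $u'_j$ are independent. The inequalities of Pinsker and Jensen give $\Pr[u'_j\ne u_j]\le\sqrt{t'\log n/(\lambda W)}$.

Each $u'_j$ lies in $\Lambda$ with probability at least $\gamma$, and then has law $\xi$. Output the first $t$ of those that lie in $\Lambda$, completing with fresh samples from $\xi$ if there are too few. By Chebyshev's inequality, there are too few with probability at most $2/t$. This adds at most $2$ to the expectation.
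\end{proof}

\subsection{The reduction}

\begin{proof}[Proof: Lemma~\ref{lem:weights}]
In a parse, a tagged word has \emph{bit} $0$ if it carries its base tag, and bit $1$ otherwise. Give each cell a \emph{key} in $\{0,1\}$ at each of its pins, so that two cells sharing a pin have different keys there.

Consider a kept cell with triple $((h,h'),p,q)$. The pair $\{h,p\}$ specifies an arc between two words. This arc is \emph{active} if it is present in the parse, the word of $h$ has the cell's key at the corner as its bit, and, when $p$ is a socket, the word of $p$ has the cell's key at $p$ as its bit. Activity of the arc $\{h',q\}$ is defined in the same way. Both indicators are linear in $\bm y$.

A hub \emph{needs} both arcs. A chain cell needs the arc to $p$ (respectively $q$) if the pin of $p$ (respectively $q$) is shared. So it needs one arc if its corner pin is shared, and two otherwise. The \emph{value} of a cell that needs one arc is the indicator that this arc is active. The value of a cell that needs two is
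\[
\bm1[\{h,p\}\text{ active}]+\bm1[\{h',q\}\text{ active}]-\bm1[\text{the bit of the word of $h$ is the key at the corner}].
\]
Discarded cells have value $0$. All values are linear in $\langle\bm x,\bm y\rangle$ and lie in $\{-1,0,1\}$. The hub functions are the values of the hubs.

The score adds the hub values, twice the values of the chain cells, and a bonus of $5r$ for each frozen arc on the corner path of a kept cell that is present with equal bits at its two words. Distinct pins of kept cells have disjoint sets of words, so all weights lie in $[-5r,5r]$. Let $\Omega$ be the total available bonus plus $L$ times the number of edges of $G$.

\emph{First item.} A parse that misses a bonus scores less than $\Omega$. Suppose that it earns all bonuses, so that bits are constant on each of these corner paths. Then a cell has value $1$ only if all arcs it needs are active. Two cells sharing a pin cannot both have value $1$. If the pin is a corner or a socket, their keys differ. If it is a plug, they need arcs into the same word from two disjoint corner paths.

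The cells of value $1$ thus form a pattern. Let $Y$ be the set of its hubs and let $e(Y)$ be the number of edges of $G$ inside $Y$. The pattern has at most $L/2$ cells on each chain, and at most $L/2-1$ on a chain between two hubs of $Y$. Since $|Y|-e(Y)\le\alpha(G)$, the score is at most
\[
\Omega+|Y|-2e(Y)\le\Omega+\alpha(G)-e(Y).
\]
A score of $\Omega+\alpha(G)$ forces $e(Y)=0$ and $|Y|=\alpha(G)$, and leaves no cell with a negative value.

\emph{Second item.} Take $M\in F$ attaining $\operatorname{def}(J_Y)$. Let $J^*$ be the set of kept cells of $J_Y$ whose triple is a triple of $M$. For each pin of a kept cell whose point is a corner or a socket, give all its words a common bit. If the pin belongs to a cell of $J^*$, use the key of that cell. Otherwise, if it is the corner of a kept cell that needs two arcs, use the opposite of that cell's key; there is at most one such cell. In all other cases use $0$.

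These words carry predicates, so the bits can be realized with twins, and the resulting parse is in $\cS$. It earns all bonuses. The cells of $J^*$ have value $1$, and no cell has a negative value.
\end{proof}

\begin{proof}[Proof: Lemma~\ref{lem:main}]
The hypothesis implies $r\le K\le n$ and $\eta\ge n^{-1/4}$. Lightness gives $P(q,q')\le\theta/(2\gamma)$. The same bound follows for the entries of $P^j$, $j\ge1$, and of $\pi$.

\emph{Step 1: clashes.} Any two distinct pins lie in a union of at most two chains with their hubs. This union is acyclic, because $G$ is simple. By (\ref{eq:mix}), its law under $\nu$ is at most twice the product of the free laws of its connected parts. Under that product, given the point of one pin, the other pin takes any fixed point with probability at most $\theta/(2\gamma)$.

If two paths of a rooted forest meet, one of them contains the top word of the other. A word belongs to at most $2D+2$ points, so the two pins clash with probability at most $(4D+4)\theta/\gamma$. There are at most $3r$ pins. Hence $\Ex_\nu[\Delta]\le36(D+1)r^2\theta/\gamma\le\eta r$ if $C_0$ is large enough.

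\emph{Step 2: hiding triples in lists.} Let $(b_j)_{j\in Q}$ be random triples. Suppose that, for every $Q'\subseteq Q$, the density $g_{Q'}$ of $(b_j)_{j\in Q'}$ with respect to $\xi^{Q'}$ is at most $\rho^{|Q'|}$. Independently for each $j$, put $b_j$ at a uniform index $i_j$ of a list $R_j$ of length $s$, and fill the other entries with independent samples from $\xi$. Call a family of lists \emph{pure} if all its entries are independent of law $\xi$. We claim that, for $\epsilon\le1$,
\begin{equation}\label{eq:hide}
s\ge|Q|\rho/\epsilon^2\quad\Longrightarrow\quad(R_j)_{j\in Q}\text{ is $\epsilon$-close to pure.}
\end{equation}
Indeed, the likelihood ratio is the average of $g_Q((R_j[i_j])_j)$ over all index vectors. Under pure lists, two index vectors that agree exactly on $Q'$ contribute $\Ex[g_{Q'}^2]\le\rho^{|Q'|}$ to its second moment. This moment is therefore at most $(1+\rho/s)^{|Q|}\le e^{\epsilon^2}$, and the distance is at most $\frac12\sqrt{e^{\epsilon^2}-1}\le\epsilon$.

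\emph{Step 3: stars and spans.} Fix a pattern $J$, which we may assume non-empty. The \emph{star} of a hub consists of the hub and of the adjacent chain cells that belong to $J$. The rest of a chain is a \emph{span}. A span has at least $L-2$ cells, and its first and last cells are not in $J$.

Let $\nu_J$ place the stars independently by their free laws, and then each span by a walk conditioned on its two endpoints. By (\ref{eq:free}), the ratio between $\nu$ and $\nu_J$ has one factor per chain. This factor is a quotient of two numbers of the form $P^j(q,q')/\pi(q')$ with $j\ge\ell$. By (\ref{eq:mix}), the two laws are $(1/n)$-close. We may thus work with $\nu_J$ at a cost of $r/n$ in the expected defect.

\emph{Step 4: densities.} Put $B=3\theta W/\gamma^2$. Suppose that the free law enters a cell at the point $q$. A given next cell receives the triple $a$ with probability
\[
\sum_{q'\in a}P(q,q')\frac{w_a}{d(q')}\le\frac{3\theta w_a}{2\gamma^2}\le B\,\xi(a).
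\]
In particular $B\ge1$. By the bound for three points in Lemma~\ref{lem:regular}, two next cells receive $a$ and $a'$ with probability at most $9\cdot\frac{\theta^2}{2\gamma}\cdot\frac{w_aw_{a'}}{\gamma^2}\le B^2\xi(a)\xi(a')$. We deduce two bounds for a non-empty set $J'\subseteq J$.
\begin{enumerate}
\item[(A)] Under the free law on a part containing $J'$, the triples of $J'$ have density at most $B^{|J'|-1}$ with respect to $\xi^{J'}$.
\item[(B)] If $J'$ lies in a span, then, given the two endpoints of the span, its triples have density at most $(2B)^{|J'|}$.
\end{enumerate}
For (A), start the free law at a cell of $J'$. The parent of every other cell of $J'$ is outside $J'$. Reveal each such parent together with its children in $J'$, from the top down, and apply the two estimates above.

For (B), let $q,q'$ be the endpoints and prescribe triples $(a_j)_{j\in J'}$. Put $\Pi=\prod_{j\in J'}B\xi(a_j)$. The unconditioned walk from $q$ ends at $q'$ with probability at least $(1-n^{-3})\pi(q')$. Suppose first that some $\ell$ consecutive cells of the span avoid $J'$. By (\ref{eq:mix}), the walk crosses this stretch from $u$ to $u'$ with probability at most $(1+n^{-3})\pi(u')$. By reversibility, the part after the stretch, started from $\pi$ and required to end at $q'$, has the weight of $\pi(q')$ times a walk started from $q'$. Apply the one-cell estimate forwards from $q$ and backwards from $q'$, which is possible because the extreme cells are not in $J$. The walk meets the prescription and ends at $q'$ with probability at most $(1+n^{-3})\pi(q')\Pi$. The conditional probability is then at most $2\Pi$.

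If there is no such stretch, then $|J'|\ge\ell$, since the span has at least $\ell^2$ cells. The forward estimate alone bounds the conditional probability by $2\Pi/\pi(q')\le(6n/\gamma)\Pi\le2^{|J'|}\Pi$. This proves (B).

\emph{Step 5: two experiments.} Put $\epsilon=\eta/20$ and $s=\lceil4LB/\epsilon^2\rceil$. In the \emph{planted experiment}, draw a placement from $\nu_J$ and hide the triple of every $j\in J$ in a list $R_j$ as in Step 2. A \emph{unit} is a span together with its two stars. It has at most $2L$ cells, and every cell lies in some unit. The planted experiment has three properties.
\begin{enumerate}
\item[(i)] The lists of a star are $\epsilon$-close to pure, by (A) and (\ref{eq:hide}).
\item[(ii)] Given the placements of its stars, the lists of a span are $\epsilon$-close to pure, by (B) and (\ref{eq:hide}).
\item[(iii)] If $j\in J$ lies in a unit, then the lists of the unit together with $i_j$ are $2\epsilon$-close to pure lists with an independent uniform index.
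\end{enumerate}
To see (iii), replace the law of the unit by its free law, which costs at most $\epsilon$ by (\ref{eq:mix}). The triple of $j$ now has law $\xi$, so $R_j$ is pure and $i_j$ is independent of it. Given $R_j$ and $i_j$, bound (A) shows that the other triples of $J$ in the unit satisfy the hypothesis of Step 2 with $\rho=B$.

In the \emph{pure experiment}, first draw pure lists for all of $J$. Independently for each star, draw its placement and indices from their planted conditional law given the lists of the star. Then, independently for each span, draw its placement and indices from their planted conditional law given its lists and the placements of its two stars. Use a fixed default whenever the conditioning event has planted probability zero.

Couple the experiments star by star, and then span by span. By (i) and (ii), they agree on the placement, lists and indices of any given unit with probability at least $1-3\epsilon$. In the pure experiment, the variables of a unit are independent of the lists outside it. With (iii), this shows that in the pure experiment, for each $j\in J$, \emph{all} lists together with $i_j$ are $5\epsilon$-close to pure lists with an independent uniform index.

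\emph{Step 6: one parse for all lists.} The pure lists contain $t=|J|s\le rs$ entries. Draw a parse $M$ from its conditional law given these entries in Lemma~\ref{lem:sample}, using fresh randomness. Let $f_j$ be the expected fraction of the entries of $R_j$ that are not triples of $M$. By Step 5, the selected entry $R_j[i_j]$ is not a triple of $M$ with probability at most $f_j+5\epsilon$. It differs from the planted triple of $j$ with probability at most $3\epsilon$. Summing over $j$ and using $t'\le3rs/\gamma$, we obtain
\[
\Ex_\nu[\operatorname{def}(J)]\le\frac rn+8\epsilon r+\frac2s+\frac{3r}{\gamma}\sqrt{\frac{3rs\log n}{\gamma\lambda W}}.
\]
The first three terms add up to at most $0.6\,\eta r$. Moreover $s/W\le15L\theta/(\gamma^2\epsilon^2)$, so the last term is at most $r\eta^{-1}\sqrt{r/K}\,\log^{O(1)}n$. This is below $0.4\,\eta r$ if $C_0$ is large enough.
\end{proof}

\subsection{The lower bounds}

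Both proofs use a standard \emph{degree reduction}. In a graph without isolated vertices, replace each vertex of degree $d$ by a path on $2d-1$ vertices, and attach its edges to the $d$ odd vertices of the path, one each. The new graph has maximum degree $3$. An independent set has at most $d$ vertices on such a path, with equality only if it takes all odd vertices, and the $d-1$ even vertices can always be taken instead. Hence $\alpha$ increases by $\sum(d-1)$. In a maximum independent set of the new graph, every path has $d-1$ or $d$ chosen vertices, and the paths with $d$ form a maximum independent set of the old graph.

\begin{proof}[Proof: Theorem~\ref{th:time}]
We use the following known fact. There are a rational constant $\zeta\in(0,1)$ and a polynomial-time map from 3-SAT formulas with at most $m\ge3$ clauses to pairs $(G,\alpha_0)$ with these properties. The graph $G$ is simple, has degrees between $1$ and $3$, and has $v\le m\log^{O(1)}m$ vertices. If the formula is satisfiable then $\alpha(G)\ge\alpha_0$, and otherwise $\alpha(G)\le\alpha_0-\zeta v$. This combines the constant-query PCP of quasi-linear size of \citet{dinur}, the linear-size reduction of \citet{py} to independent set in bounded-degree graphs, and the degree reduction.

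The frame of $G$ has $r\le2Lv$ cells. Put $\eta=\zeta/(100L)$. If the formula has at most $k/\log^Cn$ clauses and $C$ is large enough, then Lemma~\ref{lem:main} applies and $5r\le n$. Draw a placement from $\nu$, compute the weights of Lemma~\ref{lem:weights}, and accept if the MAP value exceeds $\Omega+\alpha_0-\zeta v$.

An unsatisfiable formula is never accepted. For a satisfiable one, let $Y$ be a maximum independent set. The expectation of $2\Delta+2\operatorname{def}(J_Y)$ is at most $4\eta r\le0.08\,\zeta v$. By Markov's inequality, we accept with probability at least $0.92$.

The advice consists of the base tags, $A$, the corners, and $\Lambda$ with its masses. There are at most $n^3$ masses, each a rational number of $O(n\log n)$ bits. From the powers $P^j$, $j\le L$, we can sample a law $0.01$-close to $\nu$ in time $n^{O(1)}$. There are $2^{n^{O(1)}}$ formulas of the given size, so $n^{O(1)}$ fixed random seeds suffice for all of them \citep{adleman}. The resulting circuit has size $Tn^{O(1)}$.
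\end{proof}

\begin{proof}[Proof: Theorem~\ref{th:lp}]
Put $m=\lceil4(k/\log^Cn)^{1/10}\rceil$. For each $i\le m$, take an edge $\{u_i^0,u_i^1\}$. For each $i<j$, take a clique on four vertices $u_{ij}^{bb'}$, $b,b'\in\{0,1\}$, and join $u_{ij}^{bb'}$ to $u_i^{1-b}$ and $u_j^{1-b'}$. The maximum independent sets correspond to the vectors $z\in\{0,1\}^m$: they consist of the vertices $u_i^{z_i}$ and $u_{ij}^{z_iz_j}$.

Let $G$ be the degree reduction of this graph. It has $O(m^2)$ vertices. Counting the chosen vertices on the paths of $u_i^1$ and $u_{ij}^{11}$ gives an affine map that sends every maximum independent set of $G$ to a matrix $zz^\top$. For each $z$, fix a maximum independent set $Y_z$ that is sent to $zz^\top$.

The frame has $r=O(m^2L)$ cells. With $\eta=1/(8r)$, the hypothesis of Lemma~\ref{lem:main} reads $8^4r^5\le K/\log^{C_0}n$, which holds if $C$ is large enough. For each $z$, we then have $\Delta=\operatorname{def}(J_{Y_z})=0$ with probability at least $3/4$. Some placement therefore achieves this for at least three quarters of all $z$.

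For the weights of this placement, the MAP value is $\Omega+\alpha(G)$. By Lemma~\ref{lem:weights}, the optimal face of the convex hull of $\cS$ maps affinely onto $\operatorname{conv}\{zz^\top:z\in\mathcal Z\}$ for a set $\mathcal Z\subseteq\{0,1\}^m$ with $|\mathcal Z|>2^{m-1}$. A set with more than $\sum_{i<j}\binom mi$ elements projects onto $\{0,1\}^j$ on some $j$ coordinates \citep{sauer}. This applies with $j=\lceil m/2\rceil$. So the face maps affinely onto the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^j\}$.

Every polyhedron that maps affinely onto this polytope has at least $1.5^j$ facets \citep{kaibel}, and restricting a linear program to a face adds only an equation. Every linear program for $\cS$ thus has size at least $1.5^{m/2}\ge2^{(k/\log^Cn)^{1/10}}$.
\end{proof}

\begin{proof}[Proof: Corollary~\ref{cor}]
Let $C$ be valid for Theorems~\ref{th:time} and~\ref{th:lp}, and put $C'=C+20$. An algorithm with running time $T$ has circuits of size $T^{O(1)}$. For the first item, given a large $m$, take $n=m^{1/\beta+o(1)}$ with $n^\beta/\log^Cn\ge m$. Theorem~\ref{th:time} gives circuits of size $2^{O(n^{\beta'})}=2^{o(m)}$ for 3-SAT on $m$ clauses. For the second item, take $n=\lceil e^{\sqrt m}\rceil$, which gives circuits of size $2^{O(\sqrt m)}$. For the third item, Theorem~\ref{th:lp} with $k=\log^{C'}n$ gives the superpolynomial bound $2^{\log^2n}$.
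\end{proof}

\end{document}
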